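# Minimax Regret in Sequential Games versus Unknown Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly moves first against an opponent whose type is chosen adversarially and whose response is an unknown function in a reproducing kernel Hilbert space. Sessa, Bogunovic, Kamgarpour and Krause obtained regret $\tilde O(\gamma_T\sqrt T)$ in this game, where $\gamma_T$ is the maximum information gain. Under the same assumptions, we give a polynomial-time algorithm with regret $\tilde O(\gamma_T^{3/4}\sqrt T)$. We prove that the exponent $3/4$ is optimal when the adversary knows the past responses. For kernels of finite rank and long horizons, we determine the minimax regret for every number of actions, up to powers of $\log T$. For concave rewards the bound improves to $\tilde O(\sqrt{\gamma_T T})$. The results carry over to repeated Stackelberg games.

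## 1 Introduction

A road authority that announces a routing plan, or a ranger who commits to a patrol, is rewarded according to how others react. The first mover usually knows how much each reaction is worth. What it must learn is the reaction itself, which also depends on whom it happens to face.

Sessa et al. [1] model the reaction as an unknown function of the learner's action and the opponent's type, with bounded kernel norm. Their algorithm StackelUCB runs multiplicative weights on optimistic rewards. With $K$ actions, its regret is of order $\sqrt{T\log K}+\gamma_T\sqrt T$. The second term exceeds the usual kernel bandit rate by a factor $\sqrt{\gamma_T}$.

We show that half of this excess, in the exponent, can be removed. The other half is unavoidable, already for the reward $r(x,y)=|y|$.

**Related work.** Balcan et al. [2] treat adversarial types with known utilities, and Sussex et al. [3] extend the optimistic approach to causal models. We know of no bound for the game of [1] with a smaller power of $\gamma_T$. Tuning the regularizer [4] helps for some kernels, but the confidence intervals of kernel ridge regression cannot be narrowed in general [5, 6].

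Iwazaki [7] and Zhang et al. [8] obtain $\tilde O(\sqrt{\gamma_TT})$ for adversarial kernel bandits. There the reward itself lies in the RKHS and is observed. Here it is a nonlinear function of a response that is seen only through noise. We use their regularized one-sample estimator, with a variance bonus as in [9]. Our reward estimate is related to doubly robust estimation [10].

The closest work is by Jin [11], who finds the rate $K^{1/4}\sqrt{dT}$ for linear contextual bandits with adaptive menus of size $K\le d$. His learner sees the menu before acting, has linear rewards, and competes with the best action of each round. Our game differs in all three respects, so neither of his bounds transfers. We borrow two of his devices: enumerating sequences of corrections, in Theorem 1(b), and planting a Gaussian direction correlated with the posterior error, in Theorem 3(i). Theorem 3(ii) adapts the two-prior method for nonsmooth functionals [12].

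**Contributions.**

- We introduce SecantMW, which has regret $\tilde O(\min\{K,\gamma_T\}^{1/4}\sqrt{\gamma_TT})$ with high probability, for every bounded kernel and Lipschitz reward.
- We remove the fourth-root factor for concave rewards, and from the leading term for smooth rewards.
- We prove matching lower bounds. The main construction keeps a single best action hidden for the whole game.
- We improve the guarantee of [1] for repeated Stackelberg games.

## 2 Problem Setup

The learner has a set $\mathcal X$ of $K\ge2$ actions, and the opponent has a finite set $\Theta$ of types. Round $t=1,\dots,T$ proceeds as follows.

1. The learner chooses a distribution $p_t$ on $\mathcal X$. The adversary chooses a type $\theta_t$, which stays hidden.
2. The learner draws $x_t\sim p_t$ and earns $r(x_t,b(x_t,\theta_t))$.
3. The learner observes $\theta_t$ and $y_t=b(x_t,\theta_t)+\epsilon_t$, and nothing else.

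The reward $r$ is known and the response function $b$ is unknown. The type $\theta_t$ may depend on $b$, on $p_t$, on all earlier rounds and on private randomness, but not on $x_t$. In [1] the adversary is described as reacting to strategies and past actions. The proof there also allows it to know past responses, and so do we.

With $b_t(x)=b(x,\theta_t)$, the regret is
$$R(T)=\max_{x\in\mathcal X}\sum_{t=1}^T r(x,b_t(x))-\sum_{t=1}^T r(x_t,b_t(x_t)).$$

**Regularity assumptions.** These are the assumptions of [1]. The known kernel $k$ on $\mathcal X\times\Theta$ is bounded by $1$, and $\|b\|_k\le B$. Given the past and $(x_t,\theta_t)$, the noise $\epsilon_t$ is centered and $\sigma$-sub-Gaussian. The reward $r:\mathcal X\times[-B,B]\to[0,1]$ is $L_r$-Lipschitz in its second argument. A reward given on a smaller set of responses can be extended with the same constant.

## 3 Proposed Approach

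Let $\Lambda=1+L_r(B+\sigma)$. We describe the algorithm after dividing responses by $B+\sigma$ and rewards by $\Lambda$, so that $B+\sigma=1$ and $L_r\le1$. Results are stated in the original units, and $c,C$ denote positive absolute constants.

Fix $\lambda\ge1$. Let $\phi_t(x)=k(\cdot,(x,\theta_t))$, and let $[\cdot]_a$ denote clipping to $[-a,a]$. Kernel ridge regression gives
$$U_t=\lambda I+\sum_{i<t}\phi_i(x_i)\phi_i(x_i)^\top,\qquad \hat b_t=U_t^{-1}\sum_{i<t}y_i\phi_i(x_i),$$
$$\mu_t(x)=[\hat b_t(x,\theta_t)]_B,\qquad s_t(x)=\|\phi_t(x)\|_{U_t^{-1}}.$$
The maximum information gain [13] is $\gamma_T=\max\frac12\log\det(I+\mathbf K/\lambda)$, where $\mathbf K$ ranges over kernel matrices of $T$ points. Any known upper bound may replace it. For a confidence level $\delta\in(0,1)$, put
$$\ell=\log(6KT/\delta),\qquad \Gamma=\gamma_T+\lambda+\ell .$$

### 3.1 The SecantMW Algorithm

The prediction $\mu_t$ is accurate on average over the actions that the learner plays, but it may be poor at the best action. We therefore give each action an auxiliary predictor, trained to be accurate for that action over the whole game. That predictor may in turn be poor in the rounds when its action is played. A secant line combines the two guarantees. The parameters $D,M,\Pi,\kappa,\tau,\eta$ are specified below.

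**One-sample estimates.** Once $\theta_t$ is revealed, let $\Sigma_t=\sum_xp_t[x]\phi_t(x)\phi_t(x)^\top$ and $V_t=\Sigma_t+\frac\lambda TI$. Define
$$Y_t(x)=\big[y_t\,\phi_t(x)^\top V_t^{-1}\phi_t(x_t)\big]_M,\qquad v_t(x)=\|\phi_t(x)\|^2_{V_t^{-1}},\qquad h_t(x)=1+\frac{v_t(x)}D+\frac{Ts_t(x)^2}\Gamma .$$

**Auxiliary predictors.** Let
$$Q_t(f)=\lambda\|f\|_k^2+\sum_{i<t}\big(f(x_i,\theta_i)-\mu_i(x_i)\big)^2,\qquad \mathcal C_t=\{f:\|f\|_k\le B,\ Q_t(f)\le24\Gamma\}.$$
For each action $x$ and each label $\pi$ in a finite set $\Pi$, set
$$f_t^{x,\pi}=\arg\min_{f\in\mathcal C_t}\Big\{Q_t(f)-2\sum_{i<t}\kappa_i(x,\pi)f(x,\theta_i)\Big\},\qquad m_t(x,\pi)=f_t^{x,\pi}(x,\theta_t).\tag{1}$$
If $\mathcal C_t$ is empty, set $m_t=0$.

**Secants.** Let $g_t(x,\pi)\in[-1,1]$ be the slope of the secant of $r(x,\cdot)$ between $\mu_t(x)$ and $m_t(x,\pi)$, or $0$ if these points coincide. The value of this line at the true response is
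$$\bar r_t(x,\pi)=r(x,\mu_t(x))+g_t(x,\pi)\big(b_t(x)-\mu_t(x)\big).$$
It is affine in $b_t(x)$, so $Y_t(x)$ can be used to estimate it. The line meets $r(x,\cdot)$ at both predictions, and hence
$$|\bar r_t(x,\pi)-r(x,b_t(x))|\le2\min\big\{|b_t(x)-\mu_t(x)|,\ |b_t(x)-m_t(x,\pi)|\big\}.\tag{2}$$

> **Algorithm 1 (SecantMW).** Let $q_1$ be uniform on $\mathcal X\times\Pi$. For $t=1,\dots,T$:
> 1. Draw $x_t$ from the marginal $p_t$ of $q_t$. Observe $\theta_t$ and $y_t$.
> 2. For every $(x,\pi)$, compute $G_t(x,\pi)=r(x,\mu_t(x))+g_t(x,\pi)\big(Y_t(x)-\mu_t(x)\big)+4\tau h_t(x)$.
> 3. Set $q_{t+1}[x,\pi]\propto q_t[x,\pi]\exp(\eta G_t(x,\pi))$ and update the predictors.

With $\ell'=\ell+\log|\Pi|$, we always take
$$M=\sqrt{TD/\ell'},\qquad \tau_0=\sqrt{2D(\lambda+\ell')/T},\qquad \eta=\ell'/(200\tau T).$$
The remaining parameters come in two versions.

- **Version (a).** There is a single label, $D=\min\{K+\ell,\Gamma\}$, and
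$$\kappa_t(x)=\frac{Y_t(x)-m_t(x)}{\sqrt D\,h_t(x)},\qquad \tau=3\tau_0+23(D\ell)^{1/4}\sqrt{\Gamma/T}.$$
- **Version (b).** The labels are the sequences $\pi\in\{-1,0,1\}^T$ with at most $\sqrt{\Gamma/\log 3T}$ nonzero entries. We take $D=\Gamma$, $\beta^2=24\sqrt{\Gamma\log 3T}$, and
$$\kappa_t(x,\pi)=\beta\pi_t/s_t(x),\qquad \tau=\tau_0+2\beta\sqrt{\Gamma/T},$$
with $\kappa_t=0$ if $s_t(x)=0$.

**Theorem 1.** *Under the assumptions of Section 2, for any $\lambda\ge1$ and $\delta\in(0,1)$, the two versions of SecantMW satisfy, each with probability at least $1-\delta$,*
$$\text{(a)}\quad R(T)\le C\Lambda\sqrt{T\Gamma}\,\Big[\big(\ell\min\{K+\ell,\Gamma\}\big)^{1/4}+\sqrt\lambda\Big],$$
$$\text{(b)}\quad R(T)\le C\Lambda\sqrt{T\Gamma}\,\Big[(\Gamma\log 3T)^{1/4}+\sqrt{\lambda+\ell}\Big].$$

For $\lambda=1$, both bounds replace the $\gamma_T\sqrt T$ of [1, Theorem 1] by $\gamma_T^{3/4}\sqrt T$, up to logarithms. Version (a) solves $K$ convex quadratic problems per round, each in the span of at most $2t$ features, so its cost is polynomial in $K$ and $T$. Version (b) is not efficient, but it separates $\log K$ from the term $\gamma_T^{3/4}$.

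The gain persists when $\lambda$ is tuned. Suppose $\gamma_T=\tilde O((T/\lambda)^a)$ with $0<a<1$. Tuning the optimistic bound as in [4] gives $\tilde O(T^{1/2+a/(1+a)})$. Theorem 1 with $\lambda=T^{a/(2+a)}$ gives $\tilde O(T^{1/2+3a/(4+2a)})$, which is smaller for every such $a$.

### 3.2 Concave and Smooth Rewards

If the reward has bounded upward curvature, a tangent can replace the secant, and no auxiliary predictor is needed.

**Corollary 2.** *Suppose that $y\mapsto r(x,y)-\frac H2y^2$ is concave for every $x$, where $H\ge0$. Run version (a) with $g_t(x)$ a one-sided derivative of $r(x,\cdot)$ at $\mu_t(x)$, and with $\tau$ as in Appendix C. Then, with probability at least $1-\delta$,*
$$R(T)\le C\Lambda\sqrt{T\Gamma(\lambda+\ell)}+CH(B+\sigma)^2\Gamma^2 .$$

For concave rewards, such as the routing objective in [1], this is $\tilde O(\sqrt{\gamma_TT})$.

### 3.3 Lower Bounds

A kernel has rank at most $d$ if it has a feature map into $\mathbb R^d$. In that case $\gamma_T\le\frac d2\log(1+T)$.

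**Theorem 3.** *There are absolute constants $c,C,K_0$ for which the following games exist. Both have $B=L_r=1$ and standard Gaussian noise.*

*(i) For $K_0\le K\le d$ and $T\ge CK^2d^2$, there is a game with $r(x,y)=|y|$ and a kernel of rank at most $2d$ in which every learner has, for some $b$ and some adversary,*
$$\mathbb E R(T)\ge cK^{1/4}\sqrt{dT}.$$

*(ii) For $K,d\ge2$ and $T\ge Cd^2$, there is a game with a kernel of rank $d$ and a fixed type sequence in which every learner has $\mathbb ER(T)\ge c\sqrt{dT/\log d}$ for some $b$.*

With $K=d$, part (i) shows that the exponent $3/4$ in Theorem 1 cannot be lowered. Part (ii) shows that the dependence on the kernel remains even with two actions.

The adversary in (i) uses past responses. Equivalently, the opponent may draw the noise itself. Its types then depend only on its own randomness and the learner's past actions, and the noise condition of [1] holds. Part (i) makes no claim about adversaries without access to the noise.

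Let $\mathcal V_T(d,K)$ be the largest minimax expected regret among the games of Section 2 with $K$ actions, a kernel of rank at most $d$, and $B=\sigma=L_r=1$.

**Corollary 4.** *For $d,K\ge2$ and $T\ge\max\{Cd^4,\log K\}$, up to constants and powers of $\log T$,*
$$\mathcal V_T(d,K)\asymp\sqrt{T\log K}+\sqrt{dT}\,\Big(\min\{K,d\}^{1/4}+\min\{\log K,d\}^{1/2}\Big).$$

The regret therefore stays at $d^{3/4}\sqrt T$ throughout the range $d\le K\le e^{\sqrt d}$. Contextual bandits have no such plateau: their rate grows to $d^{7/8}\sqrt T$ over the same range [11].

### 3.4 Learning in Repeated Stackelberg Games

Now let the learner choose a mixed strategy over $n_l$ actions. As in [1], assume that $r$ is jointly $L_r$-Lipschitz and that each $b(\cdot,\theta)$ is $L_b$-Lipschitz, both for $\|\cdot\|_1$.

**Corollary 5.** *If $n_l\le\gamma_T$, then version (b) with $\lambda=1$, run on a suitable net of the simplex, satisfies with probability at least $1-\delta$*
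$$R(T)=\tilde O\Big(\Lambda\sqrt T\big(\gamma_T^{3/4}+\sqrt{n_l\gamma_T}\big)\Big).$$

Here $\tilde O$ hides logarithms of $T$, $1/\delta$ and the Lipschitz constants. In this regime the bound of [1] is $\tilde O(\gamma_T\sqrt T)$.

## 4 Conclusions

Linearizing the reward between a shared prediction and an action-specific one lowers the regret from $\gamma_T\sqrt T$ to $\gamma_T^{3/4}\sqrt T$. This is optimal in the worst case over kernels, against adversaries that know the history. We have not determined the rate for each individual kernel, nor whether the bound of Theorem 1(b) is attainable in polynomial time.

## Broader Impact

This work is theoretical and reports no experiments. Its guarantees concern cumulative reward and do not make individual exploratory actions safe.

---

# Supplementary Material

## A RKHS Regression and Auxiliary Lemmas

Appendices A–C use the normalized units. We assume $\Gamma\le T$, since otherwise the bounds follow from $R(T)\le T$.

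In version (b), $|\Pi|\le(3T)^{\sqrt{\Gamma/\log3T}}$, so $\log|\Pi|\le\sqrt{\Gamma\log3T}\le\Gamma$. Also $v_t\le T$ and $s_t\le1$. In both versions, therefore,
$$\min\{K,\Gamma\}\le D\le\Gamma,\qquad 2\le\ell\le D,\qquad \ell'\le2D,\qquad M\ge1,\qquad 1\le h_t\le3T/D .$$

Let $\mathbb E_t$ condition on everything before $x_t$ is drawn, including $\theta_t$. Let $X_t$ be adapted and let $\vartheta>0$ satisfy $|\vartheta X_t|\le1$. The bound $e^z\le1+z+z^2$ for $|z|\le1$ and Markov's inequality give, for either choice of sign and with probability at least $1-e^{-u}$,
$$\pm\sum_t(X_t-\mathbb E_tX_t)\le\vartheta\sum_t\mathbb E_tX_t^2+u/\vartheta.\tag{3}$$
If $0\le X_t\le a$, the choices $\vartheta=1/a$ and $\vartheta=1/(2a)$ give, each with that probability,
$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+au,\qquad \sum_t\mathbb E_tX_t\le2\sum_tX_t+4au.\tag{4}$$

The first lemma collects consequences of standard self-normalized arguments [14].

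**Lemma 6.** *With probability at least $1-4e^{-\ell}$, all of the following hold:*

1. $b\in\mathcal C_{T+1}$;
2. $(b_t(x)-\mu_t(x))^2\le6\Gamma s_t(x)^2$ *for all $t,x$;*
3. $\sum_t\langle p_t,|b_t-\mu_t|\rangle\le8\sqrt{T\Gamma}$;
4. $\sum_t\langle p_t,h_t\rangle\le13T$.

*Proof.* Put $u_t=s_t(x_t)^2\le1$, $a_t=(\hat b_t-b)(x_t,\theta_t)$ and $P_t=\|\hat b_t-b\|_{U_t}^2$. The determinant lemma gives $\sum_t\log(1+u_t)\le2\gamma_T$, and hence $\sum_tu_t\le4\gamma_T$. The Sherman–Morrison formula gives
$$P_{t+1}=P_t+\frac{-a_t^2+2a_t\epsilon_t+u_t\epsilon_t^2}{1+u_t},\qquad P_1\le\lambda .$$
A 1-sub-Gaussian variable satisfies $\mathbb Ee^{z\epsilon^2}\le(1-2z)^{-1/2}$ for $0\le z<1/2$. We use this with $z=u_t/(2+2u_t)$, and we use the sub-Gaussian bound itself with multiplier $a_t/(2+2u_t)$. By Ville's inequality, outside an event of probability $2e^{-\ell}$, for all $t$,
$$\sum_{i\le t}\frac{u_i\epsilon_i^2}{1+u_i}\le2\gamma_T+2\ell,\qquad \sum_{i\le t}\frac{2a_i\epsilon_i}{1+u_i}\le\frac12\sum_{i\le t}\frac{a_i^2}{1+u_i}+4\ell .$$
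Thus $P_{t+1}+\frac14\sum_{i\le t}a_i^2\le\lambda+2\gamma_T+6\ell$. Clipping only reduces errors, so items 1 and 2 follow.

Two applications of (4) now give
$$\sum_t\langle p_t,(b_t-\mu_t)^2\rangle\le64\Gamma,\qquad \sum_t\langle p_t,s_t^2\rangle\le8\Gamma .$$
The first bound and Cauchy–Schwarz prove item 3.

For item 4 it remains to show that $\langle p_t,v_t\rangle=\operatorname{tr}(\Sigma_tV_t^{-1})\le4D$. The trace is at most $\operatorname{rank}\Sigma_t\le K$. Next, fix $t$ and draw $T$ independent features $\varphi_i=\phi_t(x'_i)$ with $x_i'\sim p_t$. Let $W_i=\lambda I+\sum_{j<i}\varphi_j\varphi_j^\top$, so that $\mathbb EW_i\preceq TV_t$. Operator convexity of the inverse gives
$$\operatorname{tr}(\Sigma_tV_t^{-1})\le\sum_{i=1}^T\operatorname{tr}(\Sigma_t\,\mathbb EW_i^{-1})=\mathbb E\sum_{i=1}^T\|\varphi_i\|^2_{W_i^{-1}}\le4\gamma_T.\qquad\square$$

**Lemma 7.** *For all $t,x$, we have $\mathbb E_tY_t(x)^2\le Dh_t(x)$ and $|\mathbb E_tY_t(x)-b_t(x)|\le\tau_0h_t(x)$.*

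*Proof.* Let $\hat Y$ be the estimate before clipping, and write $\phi=\phi_t(x)$. Since $B^2+\sigma^2\le1$,
$$\mathbb E_t\hat Y^2\le\phi^\top V_t^{-1}\Sigma_tV_t^{-1}\phi\le v_t(x).$$
Its bias is $-\frac\lambda T\phi^\top V_t^{-1}b$, which has magnitude at most $\sqrt{\lambda v_t(x)/T}$. Clipping does not increase the second moment and moves the mean by at most $v_t(x)/M$. Now use $v_t\le Dh_t$ and $h_t\ge1$. $\square$

The next lemma is a follow-the-regularized-leader bound.

**Lemma 8.** *Suppose $b\in\mathcal C_{T+1}$. Fix $x$ and any real sequence $(\kappa_t)$. Define $m_t$ by (1), and let $e_t=b_t(x)-m_t$. Then*
$$2\sum_t\kappa_te_t\le24\Gamma+\sum_t\kappa_t^2s_t(x)^2 .$$

*Proof.* Let $F_t$ be the objective in (1) and $f_t$ its minimizer. The Hessian of $F_t$ is $2U_t$, the sets $\mathcal C_t$ are convex and decreasing, and $Q_{t+1}\ge Q_t$. So for $f\in\mathcal C_{t+1}$,
$$F_{t+1}(f)\ge F_t(f_t)+\|f-f_t\|_{U_t}^2-2\kappa_tf(x,\theta_t)\ge F_t(f_t)-2\kappa_tm_t-\kappa_t^2s_t(x)^2 .$$
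Iterate from $F_1(f_1)=0$, and compare with $F_{T+1}(b)\le24\Gamma-2\sum_t\kappa_tb_t(x)$. $\square$

## B Proof of Theorem 1

We first analyze the weights for arbitrary slopes.

**Lemma 9.** *Let $\tau\ge\tau_0$, and let the slopes $g_t\in[-1,1]$ be determined by the past and $\theta_t$. With probability at least $1-(K+6)e^{-\ell}$, the conclusions of Lemma 6 hold and, for all $(x,\pi)$,*
$$\sum_t\big[r(x,b_t(x))-r(x_t,b_t(x_t))\big]\le C\big(\tau T+\sqrt{T\Gamma}\big)+\mathcal E(x,\pi),$$
*where $\mathcal E(x,\pi)=\sum_t\big[r(x,b_t(x))-\bar r_t(x,\pi)-\tau h_t(x)\big]$.*

*Proof.* Write $G_t=\hat r_t+4\tau h_t$. Since $|\hat r_t|\le2+|Y_t|$, Lemma 7 gives
$$|\hat r_t|\le3M,\qquad \mathbb E_t\hat r_t^2\le10Dh_t,\qquad |\mathbb E_t\hat r_t-\bar r_t|\le\tau h_t .$$
The bounds $\tau^2\ge D\ell'/T$, $h_t\le3T/D$ and $\ell'\le2D$ imply
$$\eta M\le1/200,\qquad \eta D\le\tau/200,\qquad 4\eta\tau h_t\le1/8 .$$
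Hence $|\eta G_t|\le1$ and $\eta\mathbb E_tG_t^2\le20\eta Dh_t+32\eta\tau^2h_t^2\le2\tau h_t$. It follows that
$$\mathbb E_tG_t-\eta\mathbb E_tG_t^2\ge\bar r_t+\tau h_t,\qquad \mathbb E_tG_t+\eta\mathbb E_tG_t^2\le\bar r_t+7\tau h_t.\tag{5}$$

The update rule gives, for every pair $(x,\pi)$,
$$\eta\sum_tG_t(x,\pi)\le\ell'+\sum_t\log\langle q_t,e^{\eta G_t}\rangle .$$
By (5), $\mathbb E_t\langle q_t,e^{\eta G_t}\rangle\le\exp(\eta\langle q_t,\bar r_t+7\tau h_t\rangle)$. By Markov's inequality, the last sum is therefore at most $\eta\sum_t\langle q_t,\bar r_t+7\tau h_t\rangle+\ell$, except with probability $e^{-\ell}$.

We bound the left side from below by (3) and (5), with $\vartheta=\eta$ and $u=\ell'$. The union over all pairs fails with probability at most $Ke^{-\ell}$. Since $3\ell'/\eta=600\tau T$, we obtain
$$\sum_t\big[\bar r_t(x,\pi)+\tau h_t(x)\big]\le\sum_t\langle q_t,\bar r_t+7\tau h_t\rangle+600\tau T .$$

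For any slope in $[-1,1]$, we have $\bar r_t(x,\pi)\le r(x,b_t(x))+2|b_t(x)-\mu_t(x)|$. By Lemma 6, the right side above is thus at most
$$\sum_t\mathbb E_t\,r(x_t,b_t(x_t))+16\sqrt{T\Gamma}+691\tau T .$$
The Azuma–Hoeffding inequality replaces the conditional expectations by realized rewards at a cost of $\sqrt{T\ell/2}$, except with probability $e^{-\ell}$. $\square$

It remains to find, for each $x$, a label with small $\mathcal E(x,\pi)$. We fix $x$ and drop it from the notation. By (2),
$$\mathcal E\le2\sum_t|e_t|-\tau\sum_th_t.\tag{6}$$

**Version (a).** Let $Z_t=Y_t-m_t$. Then $|Z_t|\le2M$ and $\mathbb E_tZ_t^2\le4Dh_t$. By (4), except with probability $e^{-\ell}$,
$$\sum_tZ_t^2/h_t\le8DT+4M^2\ell=12DT .$$
When $b\in\mathcal C_{T+1}$, Lemma 8 and $s_t^2\le\Gamma h_t/T$ then give
$$\sum_t\frac{Z_te_t}{h_t}\le\frac{\sqrt D}2\Big(24\Gamma+\frac\Gamma{DT}\sum_t\frac{Z_t^2}{h_t}\Big)\le18\Gamma\sqrt D.\tag{7}$$

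Put $X_t=\mathbf 1\{b\in\mathcal C_t\}Z_te_t/h_t$. The indicator is determined by the past. When it equals one,
$$\|b-f_t\|_{U_t}^2\le2Q_t(b)+2Q_t(f_t)\le96\Gamma,$$
so $|e_t|\le10\Gamma\sqrt{h_t/T}$. Therefore $|X_t|\le20\Gamma\sqrt{D/\ell}$. Let $\vartheta$ be the reciprocal of this bound, and note that $\vartheta\le1/(20D)$. On $\{b\in\mathcal C_t\}$, Lemma 7 gives
$$\mathbb E_tX_t\ge\frac{e_t^2}{h_t}-\tau_0|e_t|\ge\frac{e_t^2}{2h_t}-\frac{\tau_0^2h_t}2,\qquad \vartheta\,\mathbb E_tX_t^2\le\frac{e_t^2}{5h_t}.$$
Combine (3) with (7). Except with a further probability $e^{-\ell}$, when $b\in\mathcal C_{T+1}$,
$$\frac3{10}\sum_t\frac{e_t^2}{h_t}\le38\Gamma\sqrt{D\ell}+\frac{\tau_0^2}2\sum_th_t .$$
Since $\sum_th_t\ge T$, Cauchy–Schwarz yields
$$\sum_t|e_t|\le\Big(\frac{127\,\Gamma\sqrt{D\ell}}T+2\tau_0^2\Big)^{1/2}\sum_th_t\le\frac\tau2\sum_th_t .$$
By (6), $\mathcal E\le0$. Over all actions, the total failure probability is at most $(3K+6)e^{-\ell}\le\delta$. The bound (a) follows from Lemma 9, using $D\le\Gamma$ and $\sqrt\ell\le(D\ell)^{1/4}$.

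**Version (b).** Work on the event of Lemma 9. That event covers all labels, so we may choose $\pi$ in hindsight. Along the realized play, define recursively $\pi_t=\operatorname{sign}(e_t)$ if $|e_t|>\beta s_t$, and $\pi_t=0$ otherwise. This is well defined because $m_t$ uses only $\pi_1,\dots,\pi_{t-1}$. Note that $s_t=0$ forces $e_t=0$.

If $\pi$ has $n$ nonzero entries, Lemma 8 gives $2\beta^2n\le24\Gamma+\beta^2n$. Hence $n\le\sqrt{\Gamma/\log3T}$, and so $\pi\in\Pi$. Moreover,
$$\sum_t|e_t|\le2n+\beta\sum_ts_t\le2\sqrt\Gamma+\beta\sqrt{\Gamma/T}\sum_th_t .$$
By (6), $\mathcal E\le4\sqrt\Gamma$. The bound (b) follows from Lemma 9 and $\ell'\le\ell+\sqrt{\Gamma\log3T}$. $\square$

## C Proof of Corollary 2

In normalized units the curvature bound is $H'=H(B+\sigma)^2/\Lambda$. Take $\tau=\tau_0+3H'\Gamma^2/T$. The tangent inequality for the concave function $r(x,y)-H'y^2/2$ and item 2 of Lemma 6 give
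$$r(x,b_t(x))-\bar r_t(x)\le\tfrac{H'}2\big(b_t(x)-\mu_t(x)\big)^2\le3H'\Gamma^2h_t(x)/T .$$
Thus $\mathcal E\le0$ for every action, and Lemma 9 gives the claim. $\square$

## D Proof of Theorem 3

Notation in this appendix is local.

### D.1 Part (i)

We first analyze an ideal game with Gaussian parameters, and then make it satisfy Section 2. In the ideal game, one hidden action has responses of large magnitude and unknown sign. The adversary subtracts the posterior mean of every response, so the observations say almost nothing about which action this is.

Set
$$m=\lceil d/\sqrt K\rceil,\quad n=\lfloor T/m\rfloor,\quad \rho^2=\frac1{m+1},\quad \alpha^2=\frac1{3200T},\quad \Delta=\alpha\rho d .$$
For $K_0\ge4$,
$$\sqrt K/2\le\rho^2d\le\sqrt K,\qquad n\Delta^2\le K/3200,\qquad T\Delta\ge K^{1/4}\sqrt{dT}/80.\tag{8}$$

**The ideal game.** Draw $J$ uniformly from $\{1,\dots,K\}$ and, independently, $w\sim N(0,I_d/(16d))$. Let $P_j$ be the law of the game given $J=j$. There are $m$ phases of $n$ rounds. In any remaining rounds all mean responses are zero.

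The *record* consists of the learner's random seed, past actions and observations, and everything published below. The learner may use all of it. We maintain the following invariant. At the start of a phase, under $P_j$ and given the record, $w\sim N(\bar w^j,A^{-1})$, where $\bar w^j$ and $A$ are functions of the record and $A$ does not depend on $j$. Initially $A=16dI$.

At the start of a phase, let $\xi=A^{1/2}(w-\bar w^J)$. Draw a fair sign $S$ and independent standard Gaussian vectors $g'$ and $g_x$, $x\ne J$. Put
$$g_J=\rho S\xi+\sqrt{1-\rho^2}\,g',$$
and publish $g_1,\dots,g_K$. Under every $P_j$, given the earlier record, these are independent standard Gaussian vectors, and they are independent of $S$. Moreover,
$$\xi=\rho Sg_J+\zeta,\qquad \zeta\sim N(0,(1-\rho^2)I)\text{ independent of }(S,g_1,\dots,g_K).$$

Call an action $x$ *regular* if the following three conditions hold:

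- $d/2\le\|g_j\|^2\le2d$ for all $j$;
- $g_x^\top Ag_x\le10\operatorname{tr}A$;
- $\sum_{j\ne x}\langle g_j,g_x\rangle^2\le10Kd$.

The first condition fails with probability at most $2Ke^{-d/32}$, which is at most $0.1$ for large $K_0$. Each of the others fails with probability at most $0.1$, by Markov's inequality.

Let $u_x=\alpha g_x$ if $x$ is regular and $u_x=0$ otherwise, and let $\psi_x=A^{1/2}u_x$. Let $\bar w_t^j$ be the mean of $w$ under $P_j$ given the record before round $t$. The mean response in round $t$ is
$$b_t(x)=\langle w-\bar w_t^J,\psi_x\rangle=\rho(S-\bar S_t)\langle g_J,u_x\rangle+\langle\zeta-\bar\zeta_t,u_x\rangle,\tag{9}$$
where $\bar S_t,\bar\zeta_t$ are conditional means given $J$ and the record.

At the end of the phase, publish signs $S_1,\dots,S_K$. Here $S_J=S$, and each other $S_j$ is drawn independently from the law of $S$ under $P_j$ given the record. The conditional law of this sign vector is the same under every $P_j$.

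Given $J$ and $S$, each observation is linear in $w$, with a known offset and Gaussian noise. The invariant is therefore restored with
$$A^+=A/(1-\rho^2)+\sum_{t\in\text{phase}}\psi_{x_t}\psi_{x_t}^\top .$$
By regularity, $\operatorname{tr}A^+\le(1+1/m+10n\alpha^2)\operatorname{tr}A\le(1+2/m)\operatorname{tr}A$. So in every phase,
$$\operatorname{tr}A\le16e^2d^2,\qquad \|\psi_x\|^2\le10\alpha^2\operatorname{tr}A\le d^2/T.\tag{10}$$

**Step 1: the record hides $J$.** Let $W=\sum_iu_{x_i}u_{x_i}^\top$, summed over the earlier rounds of the phase. Given $J$, $S$ and the record, $\xi$ is Gaussian, with a covariance that is at most $I$ and does not depend on $S$. Its means for the two signs differ by $2\rho(I+(1-\rho^2)W)^{-1}g_J$.

Hence, given $J$ and the record, $b_t(x)$ is the sum of two independent centered variables. One takes two values at distance at most $4\Delta$. The other is Gaussian with variance at most $2\alpha^2d\le2\Delta^2$. In particular,
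$$b_t(x)\text{ is conditionally centered and sub-Gaussian with variance proxy }6\Delta^2.\tag{11}$$
For such a variable $Z$ and an independent copy $Z'$,
$$\chi^2\big(Z+N(0,1)\,\|\,N(0,1)\big)=\mathbb Ee^{ZZ'}-1=\sum_{i\ge2}\frac{(\mathbb EZ^i)^2}{i!}\le\sum_{i\ge2}(C\Delta^2)^i\le C'\Delta^4 .$$
The last step holds because the assumption on $T$ makes $\Delta$ small.

Let $P_0$ be the law of the record when the $y_t$ are independent standard Gaussians and all other entries keep their conditional laws, which do not depend on $j$. By the chain rule and $\mathrm{KL}\le\chi^2$, the laws of the record satisfy
$$\mathrm{KL}(P_j\|P_0)\le C'T\Delta^4\le C'Kd^2/T\le1/K,\tag{12}$$
provided the constant in the assumption on $T$ is large enough.

**Step 2: the record hides the sign.** Fix a phase, and let $F_j=\rho^2\sum_{t\in\text{phase}}\langle g_j,u_{x_t}\rangle^2$. Regularity and $K\le d$ give, on every path,
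$$F_j\le4n\Delta^2,\qquad \sum_jF_j\le n\rho^2\alpha^2(4d^2+10Kd)\le14n\Delta^2 .$$
For $0\le F\le a$, the Donsker–Varadhan inequality gives $\mathbb E_PF\le2\mathbb E_QF+a\,\mathrm{KL}(P\|Q)$. Averaging over $j$ and using (12) and (8),
$$\mathbb EF_J\le32n\Delta^2/K\le1/100.\tag{13}$$

Now condition on $J$, on $\zeta$, and on the record just after the $g_x$ are published. These are jointly independent of $S$. Compare the phase with the process in which $S$ is replaced by $0$ in (9), while $\bar S_t,\bar\zeta_t$ remain the same functions of the record. That process does not depend on $S$, and the expected divergence from it is $\frac12\mathbb EF_J$.

The mutual information between $S$ and the pair ($J$, record) during the phase is therefore at most $1/200$. Pinsker's inequality gives $\mathbb E\bar S_t^2\le1/100$, so $\mathbb E|\bar S_t|\le0.1$.

**Step 3: regret in the ideal game.** The Gaussian maximal inequality, Jensen's inequality and (8) give
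$$\mathbb E\max_x|\langle\zeta-\bar\zeta_t,u_x\rangle|\le4\alpha\sqrt{d\log2K}\le\nu\Delta,\qquad \nu:=6K^{-1/4}\sqrt{\log2K}.$$
The action $J$ is regular with probability at least $0.7$, and in that case $\rho\langle g_J,u_J\rangle\ge\Delta/2$. By (9) and Step 2,
$$\mathbb E|b_t(J)|\ge\tfrac\Delta2(0.7-0.1)-\nu\Delta .$$
For the played actions, (9), Cauchy–Schwarz and (13) give
$$\sum_{t\in\text{phase}}\mathbb E|b_t(x_t)|\le2\sqrt{n\,\mathbb EF_J}+n\nu\Delta\le n\Delta\big(12/\sqrt K+\nu\big).$$
Let $\tilde R=\sum_t(|b_t(J)|-|b_t(x_t)|)$. For large $K_0$, these bounds and (11) yield
$$\mathbb E\tilde R\ge mn\Delta/4\ge T\Delta/8,\qquad \mathbb E\tilde R^2\le12T^2\Delta^2.\tag{14}$$

**Step 4: an admissible game.** A type is a list $\theta=(\theta[1],\dots,\theta[K])$ of vectors in the unit ball of $\mathbb R^{d+K}$. With $\mathbf e_J$ the $J$-th basis vector of $\mathbb R^K$, define
$$k((x,\theta),(x',\theta'))=\langle\theta[x],\theta'[x']\rangle,\qquad b(x,\theta)=\big\langle(w,\tfrac12\mathbf e_J),\theta[x]\big\rangle .$$
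Then $\|b\|_k\le1$ whenever $\|w\|\le1/2$. The adversary plays
$$\theta_t[x]=\Big(\psi_x,\ \big(-2\langle\bar w_t^j,\psi_x\rangle\,\mathbf 1\{\|\bar w_t^j\|\le\tfrac12\}\big)_{j=1}^K\Big).$$
This is a function of the record, so it gives the learner no further information. By (10), its squared norm is at most $(K+1)d^2/T\le1$.

Couple this game with the ideal one by using the same randomness. They coincide on the event $E$ that, in the ideal game, $\|w\|\le1/2$ and $\|\bar w_t^J\|\le1/2$ for all $t$. The sequence $\bar w_t^J$, followed by $w$, is a martingale. Doob's inequality for the convex function $\exp(4d\|\cdot\|^2)$ gives
$$\Pr(E^c)\le2^{d/2}e^{-d}\le e^{-d/2}.$$
When $\|w\|\le1/2$, all mean responses have magnitude at most $d/\sqrt T$, so $R(T)\ge-d\sqrt T$. By (14), (8) and $d\ge K_0$,
$$\mathbb E\big[R(T)\mathbf 1\{\|w\|\le\tfrac12\}\big]\ge\frac{T\Delta}8-\sqrt{12}\,T\Delta e^{-d/4}-d\sqrt Te^{-d/2}\ge\frac{T\Delta}{10}.$$
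Some fixed $(w,J)$ with $\|w\|\le1/2$ therefore has expected regret at least $T\Delta/10$. For this pair, the construction is an adversary that uses only $b$, earlier rounds and private randomness.

Finally, we make $\Theta$ finite by rounding each $\theta_t[x]$ to a finite $T^{-2}$-net of the unit ball. Rounded types are functions of the record, so the argument above covers a learner who sees them. Using them also in the responses moves each mean by at most $T^{-2}$. By Pinsker's inequality, the law of the play moves by at most $T^{-3/2}$ in total variation, so the expected regret changes by at most $4$. The claim follows from (8). $\square$

### D.2 Part (ii)

Let $n=\lfloor T/d\rfloor$, $N=nd$, $\varepsilon=1/(20d)$, $\omega=2\sqrt{\log(1/\varepsilon)}$ and $a=1/(\omega\sqrt n)$. Types $1,\dots,d$ are played for $n$ rounds each, and a dummy type fills the remaining rounds. The pair (action $1$, type $i$) has feature $\mathbf e_i\in\mathbb R^d$, and all other features are zero. Put
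$$b(1,i)=z_i/\sqrt n,\qquad r(1,y)=\tfrac12+a\cos(y/a),\qquad r(x,y)=\tfrac12\quad(x\ne1).$$
Under the prior $P_\pm$, the $z_i$ are independent with density proportional to $(1\pm\cos\omega z)e^{-z^2/2}$.

Give the learner in advance all observations that action $1$ would produce. A sufficient statistic is $Z=(Z_i)$, where $Z_i=z_i+N(0,1)$.

Under a standard Gaussian prior, $z_i$ given $Z_i$ is $N(Z_i/2,1/2)$. The conditional mean of $\cos\omega z_i$ then has magnitude at most $e^{-\omega^2/4}=\varepsilon$, and that of $\cos^2\omega z_i$ is at least $(1-\varepsilon)/2$. Reweighting by $1\pm\cos\omega z_i$ gives
$$\pm\mathbb E_\pm[\cos\omega z_i\mid Z]\ge\frac{(1-\varepsilon)/2-\varepsilon}{1+\varepsilon}\ge\frac13 .$$
It also shows that the density of $Z_i$ under $P_\pm$ is at least $1-2\varepsilon$ times that of $N(0,2)$. The two laws of $Z$ are thus within $4d\varepsilon=1/5$ in total variation.

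Let $N_1$ count the plays of action $1$ in the first $N$ rounds. Compare with action $1$ under $P_+$ and with action $2$ under $P_-$. The two expected regrets over these rounds sum to at least
$$\tfrac a3\big(\mathbb E_+[N-N_1]+\mathbb E_-N_1\big)\ge aN/4 .$$
One prior therefore gives at least $aN/8$.

The dummy rounds cost at most $ad$. Also $|R(T)|\le aT$, and $\Pr(\|b\|_k>1)\le3d/n$ because $\mathbb E_\pm z_i^2\le3$. For $T\ge Cd^2$, some $b$ with $\|b\|_k\le1$ has
$$\mathbb ER(T)\ge aT/16\ge\sqrt{dT}/(16\omega).\qquad\square$$

## E Proof of Corollary 4

**Upper bound.** Take $\lambda=1$ and $\delta=1/T$. For $K\le d$ use Theorem 1(a), and for $d<K\le e^d$ use Theorem 1(b). For $K>e^d$, Theorem 1 of [1] gives expected regret $O(\sqrt{T\log(KT)}+d\sqrt T\log T)$.

**Lower bound.** Duplicating actions does not make a game easier, and it suffices to obtain each term separately.

*The term $\min\{K,d\}^{1/4}\sqrt{dT}$.* Apply Theorem 3(i) with dimension $\lfloor d/2\rfloor$ and $\min\{K,\lfloor d/2\rfloor\}$ actions. If the latter number is below $K_0$, the fourth-root factor is bounded, and Theorem 3(ii) suffices.

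*The term $\sqrt{dT\min\{\log K,d\}}$.* For $K\le d$, Theorem 3(ii) again suffices, since $\log K\le\log T$. For $K>d$, put
$$p=\min\{\lfloor d/2\rfloor,\lfloor\log K/\log d\rfloor\},\qquad q=\lfloor d/p\rfloor\ge2 .$$
We use [15, Theorem 24.3]. It concerns the linear bandit with standard Gaussian noise and actions $\{\mathbf e_1,\dots,\mathbf e_q\}^p$, for $T\ge p^2q$. It states that every policy has expected regret at least $\frac18p\sqrt{qT}$ for some parameter with $p$ nonzero entries, each of magnitude at most $\sqrt{q/T}$.

Divide the features by $\sqrt p$ and multiply the parameter by $\sqrt p$. With $r(x,y)=(1+y)/2$, this is an admissible single-type game with $q^p\le K$ actions. Its regret is at least $c\sqrt{pdT}$.

*The term $\sqrt{T\log K}$.* This is the usual experts bound. Take $\theta\in\{\pm1\}^K$, $b(x,\theta)=\theta[x]$, which has a rank-one kernel, and $r(x,y)=(1+y)/2$. Split time into $j=\min\{\lfloor\log_2K\rfloor,T\}$ nearly equal blocks, and index actions by $\{\pm1\}^j$. In block $i$, let $\theta_t[x]=x[i]\,\varsigma_t$ for independent fair signs $\varsigma_t$. Khintchine's inequality gives expected regret at least $cj\sqrt{\lfloor T/j\rfloor}\ge c'\sqrt{T\log K}$. $\square$

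## F Proof of Corollary 5

The map $x\mapsto r(x,b(x,\theta))$ is Lipschitz with constant $L=L_r(1+L_b)$. By a volume argument, the simplex has a $\|\cdot\|_1$-net of radius $1/(LT)$ with at most $(1+2LT)^{n_l}$ points. Restricting the comparator to this net changes the regret by at most $1$.

On the net, $\ell=\tilde O(n_l)$, and $\Gamma=\tilde O(\gamma_T)$ because $n_l\le\gamma_T$. Theorem 1(b) gives the claim. $\square$
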